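# Tucker-based image fusion under worst-case inter-image variability: Recoverability limits and an algorithm

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous étudions la fusion d'images hyperspectrales et multispectrales, sans bruit et à dégradations connues, lorsque la variabilité inter-images n'est limitée que par son rang multilinéaire. Pour presque tout tenseur cœur dont les rangs spatiaux sont égaux, assez grands et préservés dans l'image hyperspectrale, nous calculons dans deux régimes le nombre maximal de scènes compatibles avec les données. Un cas critique est régi par les nombres de Radon–Hurwitz.

**Abstract** – We study coupled Tucker fusion of hyperspectral and multispectral images when the inter-image variability is restricted only by its multilinear rank and may depend on the scene. The data are noiseless and the degradations are known. Let $L$ be the number of independent multispectral bands of the scene. If $2s\ge L$, no scene is recoverable under all changes of rank $(1,s,s)$, whatever the image size. Suppose next that both spatial ranks of the scene equal $K$, are preserved in the hyperspectral image, and are large enough in terms of $L$. For almost every core, and for spatially arbitrary changes of spectral rank $s\le L-2$, the worst-case number of scenes consistent with the data is exactly $\lfloor (L-1)/(L-1-s)\rfloor$, with one exception. When $L=2s+1$, an open set of cores gives 1 instead of 2, and this set is nonempty exactly when $L$ is at most the Radon–Hurwitz number of $K$. An eigenvalue algorithm lists all consistent scenes. For the same scenes, we also obtain the exact count when only the spatial ranks of the change are limited.

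## 1 Introduction

A hyperspectral image (HI) and a multispectral image (MI) of one scene can be merged into a high-resolution image (HRI) [1]. Low-rank tensor models make this inverse problem identifiable, as was shown for the canonical polyadic decomposition in [2] and for the Tucker decomposition in [3].

The two images are often taken at different dates. Borsoi, Prévost, Usevich, Brie, Bermudez and Richard [4, 5] modeled the resulting change by a second Tucker tensor and proved two recovery theorems. The one for their algebraic method, CT-STAR, needs the spatial factors of the change to be linearly independent of those of the scene. The one for CB-STAR needs both tensors to be generic. Guarantees for LL1 models [6] and personalized polyadic models [7] also rely on generic factors or on Kruskal-type conditions. The recent block-term analysis in [8] is generic and concerns variability within one image.

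A real change need not be independent of the scene. If a crop ripens, the change has the spatial pattern of that crop. It is therefore natural to ask how far the theorems of [4, 5] extend to *every* change of the prescribed ranks. To our knowledge this has not been determined.

We answer the question by counting the HRIs that can share one pair of observations. Theorem 1 characterizes the scenes that are recoverable under every change. The obstacle is half the number of bands, whereas the rank bound in [4] grows with the number of pixels. Theorem 2 bounds the count from both sides. For equal and large spatial ranks and almost every core, Theorem 3 gives the exact count in two regimes. Theorem 4 computes all solutions when the spatial ranks are equal and the change has small enough spectral rank.

Several ideas come from elsewhere. Theorem 1 adapts the minimum-distance principle of rank-metric codes [9] and low-rank matrix recovery [10]. Our count has the shape of the generalized Singleton bound [11], which random Gabidulin codes attain over finite fields [12]. Lemma 3 is a dimension count of the kind used for dimension expanders in [13], and Lemma 4 carries the partition argument of Chen and Zhang [14] over to subspaces. Nonsingular bilinear maps were linked to real matrix recovery in [15]. The algorithm combines linearization in Plücker coordinates, as in [16], with the classical eigenvalue method for polynomial systems. These works do not give the count needed here. The candidate HRIs form a bilinear family with two interacting spatial modes, and the break points of the count depend on the data being real.

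**Notation:** We write $\times_k$ for the mode-$k$ product, $[\![\mathcal G;B_1,B_2,B_3]\!]$ for the full multilinear product and $\dagger$ for the pseudoinverse. Slices are frontal slices. "Almost every" refers to Lebesgue measure on the core, with the factor matrices and degradations fixed.

## 2 Tensor-based imaging model

The noiseless model of [4] is

$$\mathcal Y_h=\mathcal Z\times_1P_1\times_2P_2,\qquad \mathcal Y_m=(\mathcal Z+\Psi)\times_3P_3, \tag{1}$$

with known $P_3\in\mathbb R^{L_m\times L_h}$ and $P_i\in\mathbb R^{N_i\times M_i}$, $N_i<M_i$, $i\in\{1,2\}$. Let $\Omega_Z$ and $\Omega_\Psi$ consist of the tensors of multilinear rank at most $(K_1,K_2,K_3)$ and $(S_1,S_2,S_3)$, respectively, where $S_i\ge1$. The true HRI $\mathcal Z=[\![\mathcal G;B_1,B_2,B_3]\!]$ has multilinear rank exactly $(K_1,K_2,K_3)$. We put $L=\operatorname{rank}(P_3B_3)\le L_m$ and assume $L\ge2$.

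An HRI $\mathcal Z'\in\Omega_Z$ is *consistent* with the data if it satisfies (1) together with some $\Psi'\in\Omega_\Psi$. We study

$$\boxed{\Lambda=\sup_{\Psi\in\Omega_\Psi}\#\{\text{HRIs consistent with the data generated by }(\mathcal Z,\Psi)\}.}$$

Thus $\Lambda=1$ means that $\mathcal Z$ is identifiable under every admissible change.

If $P_1B_1x=0$ for some $x\ne0$, adding a tensor $B_1x\circ B_2y\circ B_3z$ to $\mathcal Z$ preserves the HI and the rank bounds. A rank-one change cancels it in the MI, so $\Lambda=\infty$. The same holds in mode 2. From now on we therefore assume, as in [4], that

$$\operatorname{rank}(P_iB_i)=K_i,\quad i\in\{1,2\}. \tag{2}$$

Set $D_i=(P_iB_i)^\dagger P_i$. Factor $P_3B_3=FJ$, where $F$ has $L$ columns and is in reduced column echelon form. Let $H_1,\dots,H_L$ be the slices of $\mathcal G\times_3J$. Since $J$ has full row rank, a property of almost every tuple $(H_k)$ holds for almost every core. Define

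$$H(w)=\sum_kw_kH_k,\qquad C_1(x)=[H_1^\top x,\dots,H_L^\top x],\qquad C_2(y)=[H_1y,\dots,H_Ly].$$

We call the core *nonsingular* if $K_1=K_2$ and $H(w)$ is invertible for every real $w\neq0$.

**Lemma 1.** *The tensors in $\Omega_Z$ with HI $\mathcal Y_h$ are exactly the tensors $[\![\mathcal G;B_1',B_2',B_3]\!]$ with $P_iB_i'=P_iB_i$, $i\in\{1,2\}$. Distinct pairs $(B_1',B_2')$ give distinct tensors.*

*Proof.* By (2), $\mathcal Y_h$ has multilinear rank $(K_1,K_2,K_3)$. If $[\![\mathcal G';B_1',B_2',B_3']\!]$ has this HI, then $P_1B_1',P_2B_2',B_3'$ are bases of the mode spaces of $\mathcal Y_h$. After changes of basis they equal $P_1B_1,P_2B_2,B_3$, which forces $\mathcal G'=\mathcal G$. The converse is clear. Applying $\times_2D_2\times_3B_3^\dagger$ gives $\mathcal G\times_1B_1'$, which determines $B_1'$. The argument for $B_2'$ is the same. ∎

Let $Y_k$ and $E_k$ be the slices of $\mathcal Y_m\times_3F^\dagger$ and $\Psi'\times_3F^\dagger P_3$. A consistent HRI satisfies

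$$Y_k=B_1'H_kB_2'^\top+E_k,\qquad k=1,\dots,L. \tag{3}$$

Since $D_iB_i'=I$, for all vectors $a,b$ we obtain

$$\begin{aligned}
[D_2Y_k^\top a]_k&=C_1(B_1'^\top a)+[D_2E_k^\top a]_k,\\
[D_1Y_kb]_k&=C_2(B_2'^\top b)+[D_1E_kb]_k,
\end{aligned}\tag{4}$$

where $k$ indexes the columns. The left sides do not depend on the candidate HRI. The two error terms have ranks at most $\min(S_2,S_3)$ and $\min(S_1,S_3)$. Stacked one above the other, they have rank at most $S_3$. This suggests the quantities

$$\lambda_i(s)=\sup_R\#\{x:\operatorname{rank}(R-C_i(x))\le s\},\qquad i\in\{1,2\}.$$

**Lemma 2.** *We have $\Lambda\ge\lambda_1(\min(S_2,S_3))$ and $\Lambda\ge\lambda_2(\min(S_1,S_3))$. If $S_3\ge L$, then also $\Lambda\ge\lambda_1(S_2-1)\lambda_2(S_1-1)$.*

*Proof.* Any tensor $\mathcal E$ with $L$ slices is realized by the change $\mathcal E\times_3B_3J^\dagger$, which has the same multilinear rank and contributes $\mathcal E\times_3F$ to the MI. So it suffices to find candidates, including $\mathcal Z$, for which the right side of (3) is the same.

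Take nonzero $u\in\ker P_1$ and $v\in\ker P_2$. Let the $x_i$ be distinct with $\operatorname{rank}(R-C_1(x_i))\le s$. By translation we may assume that one of them is zero. The choices

$$B_1'=B_1+ux_i^\top,\qquad B_2'=B_2,\qquad E_k=u\,\big(B_2(R-C_1(x_i))e_k\big)^\top \tag{5}$$

give the same $Y_k$ for all $i$, and the change has rank at most $(1,s,s)$. This proves the first bound, and the second is symmetric.

For the third, use (5) with $s=S_2-1$. Take also distinct $y_j$, one of them zero, with $\operatorname{rank}(R'-C_2(y_j))\le S_1-1$. Put $B_2'=B_2+vy_j^\top$ and add

$$B_1(R'-C_2(y_j))e_kv^\top-(x_i^\top H_ky_j)\,uv^\top$$

to $E_k$. Then $Y_k$ is independent of $(i,j)$, and the change has rank at most $(S_1,S_2,L)$. ∎

## 3 Recoverability and algorithm

### 3.1 Unique recovery

**Theorem 1.** *Under (2), $\Lambda=1$ if and only if*

$$\operatorname{rank}C_1(x)>2\min(S_2,S_3)\quad\text{and}\quad\operatorname{rank}C_2(y)>2\min(S_1,S_3)$$

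*for all nonzero real $x,y$. In particular, if $\Omega_\Psi$ allows the ranks $(1,s,s)$ with $2s\ge L$, then $\Lambda\ge2$ for every scene.*

*Proof.* Suppose that two consistent HRIs have different first factors $B_1',B_1''$. Choose $a$ with $x=(B_1'-B_1'')^\top a\ne0$. Subtracting their equations (4) gives $\operatorname{rank}C_1(x)\le2\min(S_2,S_3)$.

Conversely, such a matrix $C_1(x)$ is a sum $R+R'$ of two matrices of rank at most $\min(S_2,S_3)$. Both $0$ and $x$ are then counted for $R$, and Lemma 2 gives $\Lambda\ge2$. Mode 2 is symmetric. The last claim holds because $C_1(x)$ has $L$ columns. ∎

Write $K=2^{4a+b}q$ with $q$ odd and $0\le b\le3$. The Radon–Hurwitz number is $\rho(K)=8a+2^b$. By [17], it is the largest dimension of a space of real $K\times K$ matrices whose nonzero elements are all invertible.

**Corollary 1.** *Assume (2), $L=2s+1$ and $S_3=s\le\min(S_1,S_2)$. Then $\Lambda=1$ if and only if the core is nonsingular. For $K_1=K_2=K$, the nonsingular cores form an open set, which is nonempty if and only if $L\le\rho(K)$.*

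*Proof.* The condition of Theorem 1 says that $H(w)^\top x\ne0$ and $H(w)y\ne0$ for all nonzero $w,x,y$. This is nonsingularity. Openness follows from compactness of the unit sphere, and the last claim is [17]. ∎

### 3.2 Bounds on the number of solutions

Call a linear map $C:\mathbb R^d\to\mathbb R^{e\times L}$ *$(\theta,\tau)$-expanding* if, for every subspace $U$ with $1\le\dim U\le\tau$, the map

$$U\otimes\mathbb R^L\to\mathbb R^e,\qquad x\otimes w\mapsto C(x)w \tag{6}$$

has a kernel of dimension less than $\theta\dim U$. Let $C_{12}(x,y)$ be $C_1(x)$ stacked above $C_2(y)$.

**Lemma 3.** *Suppose that $0<\theta<L$ and $\theta\,(K_2-\tau(L-\theta))\ge K_1\ge K_2$. For almost every core, $C_1$, $C_2$ and $C_{12}$ are $(\theta,\tau)$-expanding.*

*Proof.* Fix $U\subseteq\mathbb R^{K_1}$ of dimension $t$, $1\le t\le\tau$, and put $k=\lceil\theta t\rceil$. The matrix of (6) for $C_1$ depends linearly on the core and ranges over all $K_2\times tL$ matrices. Since $tL-k\le\tau(L-\theta)<K_2$, those of nullity at least $k$ form a variety of codimension

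$$k(K_2-tL+k)\ge\theta t\,(K_2-\tau(L-\theta))\ge tK_1.$$

The subspaces $U$ form a family of dimension $t(K_1-t)<tK_1$. The cores that fail for some $U$ therefore lie in a semialgebraic set of positive codimension. The hypothesis remains true in its first inequality when $K_1$ and $K_2$ are exchanged, so the same count applies to $C_2$.

For $C_{12}$, let $U_1$ be the projection of $U$ to $\mathbb R^{K_1}$ and let $U_2=U\cap(0\oplus\mathbb R^{K_2})$. Projection maps the kernel of (6) into the kernel for $(C_1,U_1)$. The elements sent to zero lie in the kernel for $(C_2,U_2)$. The claim follows from $\dim U=\dim U_1+\dim U_2$. ∎

For subspaces $W_j\subseteq\mathbb R^L$, let $\nu((W_j))=\sum_j\dim W_j-\dim\sum_jW_j$. This is the dimension of the space of relations $\sum_jw_j=0$ with $w_j\in W_j$.

**Lemma 4.** *Let $C$ be $(\theta,\tau)$-expanding, and let $z_0,\dots,z_q$ be distinct, with $1\le q\le\tau$. If a matrix $R$ agrees with $C(z_j)$ on $W_j$ for every $j$, then $\nu(W_0,\dots,W_q)<\theta q$.*

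*Proof.* We use induction on $q$. Translate so that $z_0=0$, and relabel so that $z_1,\dots,z_t$ is a basis of $U=\operatorname{span}(z_j)$. Let $I_i$ contain the indices $j\ge1$ for which the last nonzero coordinate of $z_j$ in this basis is the $i$th. The sets $I_1,\dots,I_t$ are nonempty and partition $\{1,\dots,q\}$.

Send each relation $(w_j)$ to $\sum_jz_j\otimes w_j$. Since $\sum_jC(z_j)w_j=R\sum_jw_j=0$, the image lies in the kernel of (6). Its dimension is thus less than $\theta t$.

A relation sent to zero is determined by $w_1,\dots,w_q$, and these solve $\sum_{j\ge1}z_j\otimes w_j=0$. In the chosen basis this system is block triangular. Its $i$th diagonal block is $(w_j)_{j\in I_i}\mapsto\sum_{j\in I_i}\alpha_jw_j$, with all $\alpha_j\ne0$. This block has nullity $\nu((W_j)_{j\in I_i})\le\theta(|I_i|-1)$, trivially if $|I_i|=1$ and by induction otherwise. The nullity of a block triangular system is at most the sum of those of its diagonal blocks. Hence $\nu<\theta t+\theta(q-t)$. ∎

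**Theorem 2.** *Assume (2), $K_1\ge K_2$, $S_3=s\le S_2$ and $s<L$. For an integer $\tau\ge1$, put $\theta=L-s-s/\tau$.*

1. *If $\theta K_2<K_1$, then $\Lambda\ge\lambda_1(s)>\tau$ for every core.*
2. *If $\theta>0$ and $\theta\,(K_2-(\tau+1)s)\ge K_1$, then $\Lambda$, $\lambda_1(s)$ and $\lambda_2(s)$ are at most $\tau$ for almost every core.*

*Proof.* Put $c=L-s$. Then $(\tau+1)c-L=\theta\tau$ and $\tau(L-\theta)=(\tau+1)s$.

*Part 1.* For $A=[A_0,\dots,A_\tau]$ with $A_j\in\mathbb R^{L\times c}$, consider the linear system

$$RA_j=C_1(x_j)A_j,\qquad j=0,\dots,\tau, \tag{7}$$

in $(R,x_0,\dots,x_\tau)$. Let $r$ be its maximal rank over all $A$. Let $r_{ij}$ be the maximal rank after appending the equations $x_i=x_j$. By symmetry, $r_{ij}$ is the same for all $i\ne j$. Fix a generic $A$, at which all these maxima are attained and at which $A$ and all $A_j$ have maximal rank.

A tuple $(x_j)$ extends to a solution of (7) exactly when $[C_1(x_0)A_0,\dots,C_1(x_\tau)A_\tau]$ vanishes on $\ker A$. This imposes $K_2\max(\theta\tau,0)<\tau K_1$ equations on $(\tau+1)K_1$ unknowns. The constant tuples have dimension $K_1$, so some solution is not constant. Hence $r_{ij}>r$ for one pair, and therefore for all pairs.

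Each equation $x_i=x_j$ thus defines a proper subspace of the solution space. A solution outside these finitely many subspaces has distinct $x_j$. By (7), $\operatorname{rank}(R-C_1(x_j))\le s$ for all $j$. Lemma 2 completes this part.

*Part 2.* Lemma 3 applies. Suppose that $\tau+1$ distinct HRIs are consistent with the same data. For generic $a,b$, the corresponding points $z_j=(B_1'^\top a,B_2'^\top b)$ are distinct. By (4), one matrix agrees with each $C_{12}(z_j)$ on a subspace $W_j$ of dimension at least $c$. Then $\nu\ge(\tau+1)c-L=\theta\tau$, contrary to Lemma 4. The same argument with $C_i$ bounds $\lambda_i(s)$. ∎

For example, let the ranks grow with $K_1/K_2\to\kappa\in[1,L-s)$, and suppose that $s/(L-s-\kappa)$ is not an integer. The two parts then meet for large ranks, and give $\Lambda=\lfloor(L-\kappa)/(L-s-\kappa)\rfloor$ for almost every core.

### 3.3 Exact number of solutions

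For equal spatial ranks we can also settle the integer case. Define

$$\ell_0(s)=\Big\lfloor\frac{L-1}{L-1-s}\Big\rfloor\quad(0\le s\le L-2),\qquad \ell_0(s)=\infty\quad(s\ge L-1).$$

Put $\ell(s)=1$ if $L=2s+1$ and the core is nonsingular. In all other cases put $\ell(s)=\ell_0(s)$.

**Theorem 3.** *Assume (2) and $K_1=K_2=K$, and put $s=\min(S_3,\max(S_1,S_2))$. If $s\ge L-1$, then $\Lambda=\infty$ for every core. If $s\le L-2$ and*

$$K\ge s\,(\ell_0(s)+1)^2, \tag{8}$$

*then for almost every core*

$$\Lambda=\begin{cases}\ell(S_3)&\text{if }S_3\le\max(S_1,S_2),\\[2pt] \max\{\ell(S_1),\ \ell(S_2),\ \ell(S_1-1)\,\ell(S_2-1)\}&\text{if }S_3\ge L.\end{cases}$$

We first determine $\lambda_1$ and $\lambda_2$.

**Lemma 5.** *If $K_1=K_2=K$, $1\le s\le L-2$ and (8) holds, then $\lambda_1(s)=\lambda_2(s)=\ell(s)$ for almost every core.*

*Proof.* By symmetry it suffices to treat $\lambda_1$. Put $c=L-s\ge2$, so that $\ell_0(s)=1+\lfloor s/(c-1)\rfloor$.

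*Upper bound.* Take $\tau=\ell_0(s)$ in Theorem 2. The integer $\theta\tau=\tau c-s$ exceeds $\tau$, so $\theta\ge1+1/\tau$. By (8),

$$\theta\,(K-(\tau+1)s)\ge\Big(1+\frac1\tau\Big)\Big(1-\frac1{\tau+1}\Big)K=K. \tag{9}$$

Thus $\lambda_1(s)\le\ell_0(s)$. If $L=2s+1$ and the core is nonsingular, then $\operatorname{rank}C_1(x)>2s$ for all $x\ne0$, so $\lambda_1(s)=1$.

*Lower bound.* Now take $\tau=\ell_0(s)-1$, which we may assume positive. If $\tau<s/(c-1)$, then $\theta<1$ and part 1 of Theorem 2 applies. There remains the case

$$s=\tau(c-1),\qquad\text{that is,}\qquad L=(\tau+1)(c-1)+1.$$

Suppose first that $C_1(x)w=0$ for some nonzero $x,w$. Write $\mathbb R^L=\mathbb Rw\oplus V_0\oplus\dots\oplus V_\tau$ with $\dim V_j=c-1$. Let $Rw=0$ and let $R$ agree with $C_1(jx)$ on $V_j$. Then $\operatorname{rank}(R-C_1(jx))\le s$ for $j=0,\dots,\tau$, as required.

Otherwise the core is nonsingular. The value $\tau=1$ is the exceptional case, so let $\tau\ge2$. Then $L\ge4$. The determinant of $H(w)$ has constant sign on the connected set $\mathbb R^L\setminus\{0\}$. In particular, $K$ is even.

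Consider (7) with $x_0=0$ and $A\in\mathbb R^{L\times(L+\tau)}$ of rank $L$. Take a basis $n^1,\dots,n^\tau$ of $\ker A$, split each vector into blocks $n^i_j\in\mathbb R^c$, and set $w_{ij}=A_jn^i_j$. A matrix $R$ satisfying (7) exists exactly when

$$\sum_{j=1}^\tau H(w_{ij})^\top x_j=0,\qquad i=1,\dots,\tau. \tag{10}$$

Let $\delta$ be the determinant of this square system. A change of kernel basis multiplies $\delta$ by the $K$th power of a nonzero real number. So the sign of $\delta$ depends only on $A$, and it is locally constant where it is nonzero. We show that both signs occur, and then use a zero of $\delta$.

*Step 1: the determinant $\Delta=\det[H(w_{ij})^\top]_{i,j\le2}$ takes both signs as the four vectors $w_{ij}$ vary freely.* The space $\mathcal T=\{H(w)^\top H_1^{-\top}\}$ contains $I$. For $T,T'\in\mathcal T$ and $\mu\in\mathbb R$, one value of $\Delta$ is

$$\det(H_1)^2\det\begin{bmatrix}T&\mu I\\ I&T'\end{bmatrix}=\det(H_1)^2\det(TT'-\mu I).$$

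It therefore suffices to find a product $TT'$ with a simple real eigenvalue.

Put $T_k=H_k^\top H_1^{-\top}$. For almost every core, $T_2$ has distinct eigenvalues and $T_3$ has no zero entry in an eigenbasis of $T_2$. By nonsingularity, no eigenvalue of $T_2$ is real. Choose a pair $\alpha\pm i\beta$ with conjugate eigenvectors, and put $T=T_2-\alpha I$. Then $-\beta^2$ is a semisimple eigenvalue of $T^2$ of multiplicity exactly two.

The corresponding $2\times2$ diagonal blocks of $T$ and $T_3$ are $\operatorname{diag}(i\beta,-i\beta)$ and $\left[\begin{smallmatrix}\xi&\eta\\ \bar\eta&\bar\xi\end{smallmatrix}\right]$, with $\eta\ne0$. Subtracting a real combination of $I$ and $T$ from $T_3$ gives $X\in\mathcal T$ for which $\xi=0$. The block of $TX$ then has eigenvalues $\pm\beta|\eta|$.

To first order, a semisimple eigenvalue moves by the eigenvalues of the corresponding block of the perturbation [18, Ch. II, §2.3]. So the two eigenvalues of $T(T+\varepsilon X)$ near $-\beta^2$ are $-\beta^2\pm\varepsilon\beta|\eta|+o(\varepsilon)$. For small real $\varepsilon\ne0$ their real parts differ, so they are not conjugate. Hence they are real and simple.

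*Step 2: $\delta$ takes both signs.* Since $L\ge4$, independent quadruples $(w_{ij})_{i,j\le2}$ are dense, and $\Delta$ takes both signs on them. Given one, build $A$ as follows:

- For $j\in\{1,2\}$, the block $A_j$ begins with the columns $w_{1j},w_{2j}$.
- The block $A_0$ begins with $-w_{11}-w_{12}$ and $-w_{21}-w_{22}$.
- For $j\ge3$, the block $A_j$ begins with $w_{11}+w_{12}$.
- The remaining $L-4$ columns complete the quadruple to a basis.

These columns satisfy $\tau$ evident independent relations, for which (10) is block diagonal. Thus $\delta=\Delta\cdot\det H(w_{11}+w_{12})^{\tau-2}$, and the last factor has constant sign.

*Step 3: a zero of $\delta$ gives distinct points.* For a nonempty index set $I$, write $A_I=[A_j]_{j\in I}$. Let $\mathcal A$ consist of those $A$ for which every nonsquare $A_I$ has maximal rank and every square $A_I$ has rank at least $L-1$. Its complement is an algebraic set of codimension at least two, so $\mathcal A$ is dense and connected. By Step 2, $\delta$ vanishes at some $A\in\mathcal A$.

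Take a nonzero solution of (10) and the corresponding $R$. Group the indices $0,\dots,\tau$ by the value of $x_j$. There are $m\ge2$ classes $I$, and $R$ agrees with the common $C_1(x_j)$ on $W_I=\operatorname{range}A_I$. By nonsingularity, the $W_I$ meet pairwise only in zero. Each has dimension at least $c\ge2$, hence at most $L-2$. The definition of $\mathcal A$ now forces $\dim W_I=c|I|$. Therefore

$$\nu((W_I))=(\tau+1)c-L=\tau.$$

Lemma 3 with parameters $(\tau/(\tau-1),\,\tau-1)$ requires

$$K\ge\tau\big((\tau-1)L-\tau\big)=s(\tau^2-1)-\tau,$$

which follows from (8). If $m\le\tau$, Lemma 4 would give $\nu<\tau(m-1)/(\tau-1)\le\tau$. Hence $m=\tau+1$. All $x_j$ are distinct, and (7) gives $\lambda_1(s)\ge\tau+1$. ∎

*Proof of Theorem 3.* For $s=L-1$, part 1 of Theorem 2 applies to every $\tau$, in both modes. Thus $\lambda_i(s)=\infty$ for all $s\ge L-1$, and Lemma 2 gives the first claim.

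Let $s\le L-2$. Condition (8) persists when $s$ decreases, so Lemma 5 gives $\lambda_i(s')=\ell(s')$ for $1\le s'\le s$. Finiteness makes $C_i$ injective, so this also holds for $s'=0$. All lower bounds now follow from Lemma 2. If $S_3\le\max(S_1,S_2)$, the upper bound follows from Theorem 2 and (9), or from Theorem 1 in the exceptional case.

Let $S_3\ge L$, so that $s=\max(S_1,S_2)$, and fix the data. If all consistent HRIs share $B_2'$, then (4) with generic $a$ bounds their number by $\lambda_1(S_2)$. If they share $B_1'$, the bound is $\lambda_2(S_1)$.

Suppose that neither factor is shared. Take any consistent triple $(B_1',B_2',(E_k))$, and another one $(B_1'',B_2'',(E_k'))$ with $B_2''\ne B_2'$. By (3),

$$H_k(B_2''-B_2')^\top=D_1(E_k-E_k'),\qquad D_1E_kD_2^\top=D_1E_k'D_2^\top.$$

Let $V$ be the span of the rows of all the $E_k$. If $D_2$ were injective on $V$, one matrix $\Phi$ would satisfy $E_k=E_kD_2^\top\Phi$ for all $k$. It would follow that

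$$H_k(B_2''-B_2')^\top=D_1E_k'(D_2^\top\Phi-I).$$

For all $k$, the columns on the right lie in one space of dimension at most $S_1$. So $\operatorname{rank}C_2(y)\le S_1$ for some $y\ne0$. The multiples of $y$ would then give $\lambda_2(S_1)=\infty$, which is false.

Hence $\dim D_2V\le S_2-1$. The first error term in (4) thus has rank at most $S_2-1$ for every consistent HRI, and $B_1'$ takes at most $\lambda_1(S_2-1)$ values. Symmetrically, $B_2'$ takes at most $\lambda_2(S_1-1)$ values. Their product bounds the number of HRIs. ∎

### 3.4 Algebraic solution

Let $K_1=K_2=K$ and $S_3=s\le L-2$. Put $n=s+2$, and identify $\mathbb C^n$ with the first $n$ coordinates of $\mathbb C^L$. Let $\mathcal P$ be the set of complex skew-symmetric $n\times n$ matrices of rank at most two. The columns of a nonzero $p\in\mathcal P$ span a plane, and every plane arises in this way.

Let $\Gamma_m$ be the space of real forms of degree $m$ in the entries of $p$, viewed as functions on $\mathcal P$. With $Y(w)=\sum_kw_kY_k$, define

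$$\widetilde H(p)=[H(pe_1),\dots,H(pe_n)],\qquad \widetilde Y(p)=[Y(pe_1)D_2^\top,\dots,Y(pe_n)D_2^\top].$$

**Algorithm 1: Enumeration of the consistent HRIs**

1. Compute $\mathcal G$, $P_iB_i$, $B_3$, $D_i$ and $H_k$ from a Tucker decomposition of $\mathcal Y_h$.
2. Increase $m$ from 1 until, for each $f$ in a basis of $\Gamma_m$, the linear system $\widetilde H(p)Q_f(p)=f(p)I_K$ has a solution $Q_f$ with entries in $\Gamma_{m-1}$. Extend $f\mapsto Q_f$ linearly.
3. Form the operators $\Phi_{ij}:\Gamma_m\to\Gamma_m$, $f\mapsto[\widetilde YQ_f]_{ij}$.
4. Find the joint eigenspaces of their transposes by successive intersection. Each real array of joint eigenvalues is a candidate for $B_1'$.
5. Repeat steps 2–4 with the spatial modes exchanged, to get candidates for $B_2'$.
6. Return each $\mathcal Z'=[\![\mathcal G;B_1',B_2',B_3]\!]$ that has HI $\mathcal Y_h$ and for which $\mathcal Y_m-\mathcal Z'\times_3P_3$ has multilinear rank at most $(S_1,S_2,S_3)$.

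**Theorem 4.** *Assume (2), $S_3=s\le L-2$ and $K_1=K_2=K\ge2s$. For almost every core and then every $\Psi\in\Omega_\Psi$, Algorithm 1 returns exactly the consistent HRIs. The degree $m$ and the size of the eigenvalue problems are bounded in terms of $s$ alone. With exact arithmetic and exact eigenvalue computations, the cost is a function of $s$ times a fixed polynomial in the image dimensions.*

*Proof.* We first bound $m$. Let $2s\le k<4s$. For a fixed complex $x\ne0$, the condition $\operatorname{rank}C_1(x)\le s$ has codimension $2(k-s)>k-1$ among $k\times k\times n$ tensors. The directions $x$ form a family of dimension $k-1$. So we can fix a real tensor of this size for which no such complex $x$ exists.

For this tensor, $\widetilde H(p)$ has full row rank at every nonzero $p\in\mathcal P$. By the projective Nullstellensatz, its maximal minors generate $\Gamma_m$ for all large $m$. Cramer's rule then supplies the $Q_f$. Choose one degree $m(s)$ that works for all these finitely many $k$.

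Every $K\ge2s$ is a sum of integers in $[2s,4s)$. A block-diagonal tensor therefore makes the map $\Gamma_{m(s)-1}^{nK}\to\Gamma_{m(s)}^K$, $q\mapsto\widetilde Hq$, surjective. This map depends linearly on the core, so it is surjective for almost every core. The bases chosen in step 1 do not affect surjectivity, since $F$ is canonical. Hence step 2 stops with $m\le m(s)$.

For a consistent HRI, $\sum_kw_kE_k=0$ on a subspace of codimension at most $s$. This subspace contains a plane of $\mathbb R^n$, represented by a real $p\ne0$. Equation (3) gives $\widetilde Y(p)=B_1'\widetilde H(p)$, and hence

$$(\Phi_{ij}f)(p)=[B_1']_{ij}\,f(p)\qquad\text{for all }f\in\Gamma_m.$$

Evaluation at $p$ is thus a joint eigenvector of the transposes, and step 4 finds $B_1'$. The same holds for $B_2'$. Joint eigenspaces are independent, so at most $\dim\Gamma_m$ of them survive at each stage. Finally, any HRI returned in step 6 is consistent, with $\Psi'=(\mathcal Y_m-\mathcal Z'\times_3P_3)\times_3P_3^\dagger$. ∎

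## 4 Examples

**Ten bands.** Table 1 evaluates Theorem 3 for $L=10$. For almost every core with $K\ge16$, every change of spectral rank at most four is removed exactly, even if it covers the whole image and depends on the scene. By Theorem 1, no scene withstands all changes of rank $(1,5,5)$.

*Table 1: Worst-case number of consistent HRIs for $L=10$, under (2), for almost every core.*

| $s$ | 1–4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Spectral rank $s$, any spatial ranks $\ge s$ | 1 | 2 | 3 | 4 | 9 | ∞ |
| Spatial ranks $s$, spectral rank $\ge10$ | 1 | 2 | 4 | 9 | 16 | ∞ |
| Sufficient value of $K$ | $4s$ | 45 | 96 | 175 | 800 | any |

Nonnegativity does not remove these ambiguities. Scaling $R,R',x_i,y_j$ in Lemma 2 makes all perturbations arbitrarily small. If $\mathcal Z$ is entrywise positive, so are all the competing HRIs at both dates.

**Three and nine bands.** By Corollary 1, a scene with $L=3$ can withstand every rank-one change only if its spatial ranks are equal and divisible by 4. Such scenes exist: take $H_1,H_2,H_3$ close to block-diagonal copies of multiplication by the quaternions $1,i,j$. With $L=9$ and changes of rank $(4,4,4)$, the spatial ranks must be equal and divisible by 16.

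**The hypotheses of CT-STAR.** Condition (14) of [4, Theorem 1] allows the degraded spatial factors of the change to lose rank. The following example shows that this cannot be permitted.

Let $K_1=K_2<N_1$ and $K_2+L\le N_2$, and let $H_1$ be invertible. Take $0\ne u\in\ker P_1$, and take $V\in\mathbb R^{M_2\times L}$ with $P_2[B_2,V]$ of full column rank. The change with slices $E_k=u(Ve_k)^\top$ has rank $(1,L,L)$, and

$$Y_k=[B_1,u]\begin{bmatrix}H_k&0\\0&e_k^\top\end{bmatrix}[B_2,V]^\top.$$

Conditions (13)–(16) of [4] hold, and the degraded spatial subspaces of the scene and the change meet only in zero. Yet replacing $(B_1,V)$ by $(B_1+ux^\top,\,V-B_2C_1(x))$ preserves the data and all these conditions, for every $x$. No algorithm can recover the HRI. The independence hypothesis of that theorem must therefore be read as full column rank of the concatenated degraded factors, which forces equality in (14).

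## 5 Conclusions

The guarantees of [4, 5] cannot be extended to all changes of given ranks once ranks $(1,s,s)$ with $2s\ge L$ are allowed. Under (2), with equal spatial ranks $K\ge4s$ and almost every core, they do extend to all changes of spectral rank $s$ with $2s\le L-2$, with no restriction on the spatial ranks of the change. The case $2s=L-1$ is decided by nonsingularity of the core. Beyond uniqueness, and under (8), the ambiguity remains finite up to $s=L-2$ and is given exactly by Theorem 3. We have not determined the exact count in general for small spatial ranks or for $\max(S_1,S_2)<S_3<L$, and we have not treated noise.
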